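# Learning Graphical Models at Any Temperature from $p^{2/3}\log p$ Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the graph of a random vector $X\in\mathbb R^p$ from $n$ samples of $Y=AX+W$. One Gaussian sensing matrix $A\in\mathbb R^{d\times p}$ is used for all samples, and $W$ is Gaussian noise of unknown variance. Zhang, Abdi and Fekri treated Gaussian models with short-range correlations for $d$ and $n$ about $p^{0.8}$. They asked whether $d<p$ is possible in the nonparanormal model.

For the non-parametric method, we show that $d=O(p^{2/3}\log p)$ sensors suffice to estimate all marginals of any fixed order, with polynomial time and sample size. The only assumption is that each coordinate lies in $[0,1]$ and, given the others, can come close to both endpoints. No copula structure or correlation decay is needed. We thereby recover the graphs of discrete and continuous Markov random fields of bounded degree at any fixed temperature, and answer the nonparanormal question.

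For the parametric method, we estimate any Gaussian precision matrix with bounded column sums once $d^2\min(n,d)\gtrsim p^2\log p$, with no irrepresentability or condition-number assumption. For this class we prove that every sensing matrix needs $d\gtrsim p^{2/3}$ and $d^2n\gtrsim p^2\log p$.

## 1 Introduction

The graph of a Markov random field records which pairs of variables remain dependent when all the others are known. In applications such as molecular sensing, the variables cannot be read one at a time. A fixed bank of $d$ sensors returns
$$Y^{(s)}=AX^{(s)}+W^{(s)},\qquad 1\le s\le n. \tag{1}$$
The vectors $X^{(s)}$ are not sparse, so in general they cannot be reconstructed when $d\ll p$. We ask whether their graph can still be learned.

There are two obstacles. Outside the Gaussian case, structure learning generally uses local joint distributions, and these carry much more information than the covariance. Also, $A$ is never redrawn, so the interference of the other variables with a given one does not average out over samples. It is strongest when correlations have long range, as they do at low temperature.

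### 1.1 Related Works

**Parametric Scenario.** With direct observations, the CLIME estimator [6] learns precision matrices with bounded column sums. Structure learning from (1) was introduced by Zhang, Abdi and Fekri [20]. They obtain recovery for $d=\Omega(p^{0.8})$ and $n=\Omega(p^{0.8}\log^3p)$, assuming irrepresentability and treating the absolute row sums of the covariance as constants.

Dasarathy et al. [7] recover a covariance with $O(1)$ nonzero entries per row from about $\sqrt p\log p$ sensors, and Sethuraman et al. [15] design sensing matrices for sparse covariances. Sparsity of the covariance is a strong form of short-range dependence. Vayer et al. [17] sketch well-conditioned sparse precision matrices, using more than $p$ projections of each sample. Azizyan et al. [2] draw a new projection for every sample, and the factor $(p/d)^2$ in the sample size already appears in their work.

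**Non-parametric Scenario.** The nonparanormal model is due to Liu et al. [14]. For this model, [20] requires $d>p$ and leaves the case $d<p$ open, both for the graph and for the marginal transformations.

For directly observed discrete fields, long-range correlations defeat several natural algorithms [3]. Methods that work at every temperature are given in [4, 5, 11, 13, 18], and moments of bounded order suffice for Ising models of bounded width [12]. The noise-tolerant methods of [9, 11] rely on coordinates being corrupted independently. We know of no earlier guarantee for general non-Gaussian fields under (1) with $d\ll p$.

Our estimators borrow the use of control measurements to remove unwanted variation [8], the analysis of randomized range finders [10], and Appell polynomials [1]. The new ingredients are a version of these polynomials that is exactly invariant under the controls, a bound on its sensitivity to interference, and a least-squares criterion that identifies the signal.

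### 1.2 Contributions

- Our main result is that all moments of bounded order can be estimated in polynomial time when $d\gtrsim p^{2/3}\log p$, under a local endpoint condition alone (Theorem 3).
- This gives exact graph recovery for bounded-degree fields with non-parametric interactions at any fixed temperature (Theorem 4). It also answers the question of [20] for marginal densities on $[0,1]$ that are bounded above and below (Theorem 5).
- For Gaussian models we lower the exponent $0.8$ to $2/3$ for both $n$ and $d$, allowing long-range correlations (Theorem 1). The exponent $2/3$ is optimal for this class (Theorem 2).

## 2 Problem Formulation

In (1), the $X^{(s)}$ are i.i.d. copies of $X$, the entries of $A$ are i.i.d. $\mathcal N(0,1)$, and $W^{(s)}\sim\mathcal N(0,\sigma^2I)$. All of these are independent. The learner knows $A$ but not $\sigma$. We assume $d\le p$ and $0\le\sigma^2\le p$, so the noise may be as strong as the total signal at a sensor.

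The law of $X$ is fixed before $A$ is drawn. Probabilities refer to $A$, the samples and the noise together.

**Notations.** The matrices $\mathbf X,\mathbf Y,\mathbf W$ have the samples as columns. We write $A_S$ for the columns of $A$ indexed by $S$, and $A^+$ for the pseudoinverse. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The largest absolute entry is $\|\cdot\|_\infty$, and the largest absolute column sum is $\|\cdot\|_{1,1}$. Products of vectors in $\mathbb R^n$ are entrywise. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Constants may change from line to line and never depend on $p,d,n$.

## 3 Parametric Method

Let $X\sim\mathcal N(0,\Sigma)$ and $\Theta=\Sigma^{-1}$. For $M\ge1$, consider the class
$$\mathcal G(M)=\{\Sigma\succ0:\ \max_i\Sigma_{ii}\le1,\ \|\Theta\|_{1,1}\le M\}.$$
Its members can have eigenvalues of order $p$. We use some of the sensors to regress out the corresponding directions, and then apply CLIME.

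**Algorithm 1** (accuracy $\epsilon\in(0,1)$). Put $\lambda=\epsilon/(2M)$, $m=\lfloor d/3\rfloor$ and $r=\lfloor c_0\lambda^2(n\wedge d)/M\rfloor$, where $c_0\le1/4$ is a small absolute constant.

- **Stage I.** Take disjoint groups of $r$, $m$ and $m$ sensors, with data $(A_j,\mathbf Y_j)$ for $j=0,1,2$. Let $P_0$ project $\mathbb R^n$ onto the orthogonal complement of the rows of $\mathbf Y_0$. Set
$$\widehat\Sigma=\frac{A_1^\top\mathbf Y_1P_0\mathbf Y_2^\top A_2}{m^2(n-r)}.$$
- **Stage II.** Output the matrix $\widehat\Theta$ with columns
$$\widehat\theta_j\in\arg\min\{\|\theta\|_1:\ \|\widehat\Sigma\theta-e_j\|_\infty\le\lambda\}.$$

### 3.1 Properties of the Graphical Structure Estimator: Parametric Case

**Lemma 1.** There is an absolute constant $C$ such that, if $\Sigma\in\mathcal G(M)$ and $r\ge C\log p$, then with probability at least $1-1/p$,
$$\|\widehat\Sigma\Theta-I\|_\infty\vee\|\Theta\widehat\Sigma-I\|_\infty\le CM\frac pd\sqrt{\frac{\log p}r}+C\sqrt{\frac{Mr}p}.$$

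**Theorem 1.** There is $C=C(M,\epsilon)$ such that, if $d^2(n\wedge d)\ge Cp^2\log p$, then for each $\Sigma\in\mathcal G(M)$ we have $\|\widehat\Theta-\Theta\|_\infty\le\epsilon$ with probability at least $1-1/p$.

Thresholding at $\epsilon$ therefore finds every edge with $|\Theta_{ij}|>2\epsilon$ and reports no false edge.

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for large $p$. Let $A$ be any deterministic or random $d\times p$ matrix, chosen independently of $\Sigma$ and the samples. Suppose that
$$d\le cp^{2/3}\qquad\text{or}\qquad d^2n\le cp^2\log p.$$
Then every estimator satisfies
$$\sup_{\Sigma\in\mathcal G(12)}\mathbb P\big(\|\widehat\Theta-\Theta\|_\infty\ge1/3\big)\ge1/3.$$

### 3.2 Discussions

**Minimum Sample Size $n$.** When $d\gtrsim(p^2\log p)^{1/3}$, the optimal sample size has order $(p/d)^2\log p$. The smallest feasible value of $n\vee d$ has order $(p^2\log p)^{1/3}$. Both lower bounds already hold for graphs with one edge.

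**Minimum Projection Dimension $d$.** The threshold for $\mathcal G(M)$ is $p^{2/3}$ up to a factor $\log^{1/3}p$, however large $n$ is. The hard models for this bound contain many weak edges. We do not claim it for exactly sparse precision matrices.

## 4 Non-parametric Method

### 4.1 Background

From now on $X\in[0,1]^p$, as in the non-parametric analysis of [20]. Translating $X$ along $\ker A$ leaves the data unchanged, so some condition must locate the coordinates.

**Assumption 1.** There is a function $\omega:(0,1)\to(0,1]$ such that, for all $i$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathbb P(X_i\le\delta\mid X_{\setminus i})\wedge\mathbb P(X_i\ge1-\delta\mid X_{\setminus i})\ge\omega(\delta).$$

This puts no restriction on the range of correlations. It holds in the following two classes.

**Definition 1 (Markov random fields).** Let $\nu$ be a known probability measure whose support $\mathcal X\subseteq[0,1]$ contains $0$ and $1$. The class $\mathcal M(\nu,\Delta,M)$ consists of the laws under which, for every $i$, the conditional law of $X_i$ given $X_{\setminus i}$ is $q_i(y,X_{N(i)})\,\nu(dy)$, where:

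- $|N(i)|\le\Delta$;
- $q_i:\mathcal X^{1+|N(i)|}\to[1/M,M]$ is $M$-Lipschitz in the maximum norm;
- for each $j\in N(i)$, some change of $x_j$ alone changes $q_i$ by at least $1/M$.

The functions $q_i$ are unknown. The class includes bounded-degree Ising and Potts models with bounded fields and with nonzero couplings bounded above and below in size. It also includes higher-order interactions and continuous variables.

**Definition 2 (Nonparanormal).** The class $\mathrm{NPN}(M)$ consists of the laws of $X_i=F_i^{-1}(\Phi(Z_i))$, $i\le p$. Here $\Phi$ is the standard normal CDF, $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal G(M)$ of unit diagonal, and each $F_i$ has a density on $[0,1]$ with values in $[1/M,M]$.

### 4.2 Estimator Design Intuition

Fix a set $S$ of $k$ coordinates. Given $\mathbf X$ and $A_S$, the rows of $A_{S^c}\mathbf X_{S^c}+\mathbf W$ are i.i.d. $\mathcal N(0,2pK)$, where
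$$K=\frac{\mathbf X_{S^c}^\top\mathbf X_{S^c}+\sigma^2I_n}{2p},\qquad K_{ss}\le1.$$
Least squares on $A_S$ returns each row of $\mathbf X_S$ plus interference of variance $O(p/d)$. The interference is correlated across samples through the unknown matrix $K$. Sensor combinations orthogonal to $A_S$ give independent copies of the interference alone. We call these *controls*.

Simply projecting out the controls causes two problems. It removes an unknown part of the signal, and it need not preserve bounds on higher moments. We instead work with all the monomials at once. We correct each monomial by lower-order ones, with products of controls as coefficients. The endpoints of $[0,1]$ then select the right correction.

**Arrays.** Fix an integer $J$ and give each coordinate $J$ labels. Thus $\mathcal L=S\times[J]$ and $L=|\mathcal L|=kJ$. For a label $a=(i,j)$, let $x_a\in[0,1]^n$ be row $i$ of $\mathbf X$, and put $x=(x_a)_{a\in\mathcal L}$.

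Let $\mathcal V$ be the Euclidean space of arrays $y=(y_T)_{T\subseteq\mathcal L}$ with $y_T\in\mathbb R^n$ and $\|y\|^2=n^{-1}\sum_{T,s}y_T(s)^2$. For $v\in\mathbb R^n$, the operator $D_v$ multiplies every component by $v$. The operator $R_a$ is given by $(R_ay)_T=y_{T\setminus\{a\}}$ if $a\in T$, and $(R_ay)_T=0$ otherwise. These operators commute, and $R_a^2=0$. For $u=(u_a)_{a\in\mathcal L}$, put
$$E_u=\prod_a(I+D_{u_a}R_a),\qquad\text{so that}\qquad(E_uc)_T=\sum_{T'\subseteq T}c_{T'}\prod_{a\in T\setminus T'}u_a. \tag{2}$$
Then $E_uE_v=E_{u+v}$. Let $f^0$ be the array with $f^0_\emptyset=\mathbf 1$ and all other components zero. The array $E_xf^0$ lists the true monomials of the samples.

**Energy.** Let $\mathcal P$ be the space of polynomials in $\xi\in\mathbb R^S$ of degree at most $J$ in each variable. For a box $\Omega$, put
$$\|P\|_\Omega^2=\sum_{\beta\in\{0,1\}^S}\int_\Omega(\partial^\beta P)^2.$$
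Let $|\cdot|_*$ be the norm on linear functionals on $\mathcal P$ that is dual to $\|\cdot\|_{[0,1]^S}$.

A set $T\subseteq\mathcal L$ has *type* $\alpha$ if it contains $\alpha_i$ labels of coordinate $i$ for each $i$. Let $\bar y_\alpha$ be the average of $y_T$ over the sets of type $\alpha$. We regard $\bar y(s)$ as the functional $\xi^\alpha\mapsto\bar y_\alpha(s)$, and define the energy
$$\langle y,\Gamma y\rangle=\frac1n\sum_s|\bar y(s)|_*^2.$$
Here $\Gamma$ is a positive semidefinite matrix acting on the index $T$. It depends only on $k$ and $J$.

**Algorithm 2** (moments of $X_S$). Put $b=(L+1)2^{L(L+1)}$, $\gamma=1/(b^2\|\Gamma\|)$ and $N=\lceil2^L/\gamma\rceil$.

- **Stage I.** Form disjoint groups of $m=\lfloor d/(L(2N+2))\rfloor$ sensors, indexed by $a\in\mathcal L$ and $0\le t\le2N+1$. Denote their data by $(A^{a,t},\mathbf Y^{a,t})$.
  - For $t\ge1$ and $a=(i,j)$, let $u_a^t$ be row $i$ of $(A_S^{a,t})^+\mathbf Y^{a,t}$.
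  - Let $Q_a$ have $r=m-k$ orthonormal rows with $Q_aA_S^{a,0}=0$, chosen as a function of $A_S^{a,0}$. The controls $z_{a,1},\dots,z_{a,r}$ are the rows of $Q_a\mathbf Y^{a,0}/\sqrt{2p}$.
- **Stage II.** Let $\mathcal C_T\subseteq\mathbb R^n$ be the span of the products $\prod_{a\in T}z_{a,j_a}$, with $\mathcal C_\emptyset=\mathbb R\mathbf 1$. Let $\Pi$ be the orthogonal projection of $\mathcal V$ onto $\mathcal C=\bigoplus_T\mathcal C_T$. Define
$$B(u)=E_u\sum_{l=0}^L\big[\Pi(I-E_u)\big]^l\,\Pi. \tag{3}$$
- **Stage III.** Let $P_+$ set the $\emptyset$ component to zero. For $t=1,\dots,N$, compute
$$f^t=f^{t-1}-\gamma P_+B(u^{2t})^\top\Gamma B(u^{2t-1})f^{t-1}.$$
- **Output.** With $y=B(u^{2N+1})f^N$, return $\widehat m_\alpha=n^{-1}\sum_s\bar y_\alpha(s)$.

The operator $B(u)$ is a projection onto $E_u\mathcal C$. It does not change when a control of label $a$ is added to $u_a$. Stage III is gradient descent on the energy, with fresh sensors for every occurrence of $B$.

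### 4.3 Properties of the Moment Estimator

Let $g=(g_a)_{a\in\mathcal L}$ be i.i.d. $\mathcal N(0,K)$ and independent of the controls. By Lemma 3 below, $B(u)$ is affine in each $u_a$. Hence
$$B(x+g)=\sum_{G\subseteq\mathcal L}B^G,$$
where $B^G$ is multilinear in $(g_a)_{a\in G}$. The central estimate is that every interference factor gains a factor $(\log p)/d$, whatever $K$ is.

**Lemma 2.** Suppose that $n\le p^{2L+k+3}$ and $m\ge2k$, and put $\rho^2=(\log p)/d$. Condition on $\mathbf X$ and $A_S$. With probability at least $1-p^{-k-2}$ over the controls, every $G\subseteq\mathcal L$ satisfies
$$\|\mathbb E_g\,B^{G\top}B^G\|\le C,\qquad\|\mathbb E_g\,B^GB^{G\top}\|\le C\rho^{2|G|},$$
where $C$ depends only on $k$ and $J$.

**Theorem 3.** Fix integers $k,\ell\ge1$, an accuracy $\epsilon>0$ and a function $\omega$. There are constants $J$ and $C$ with the following property. Suppose that $X$ satisfies Assumption 1 and
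$$d\ge Cp^{2/3}\log p.$$
Run Algorithm 2 for every set $S$ of size $k$, on $n=p^{2kJ+k+3}$ samples. Then, with probability at least $1-1/p$,
$$\Big|\widehat m_\alpha-\mathbb E\prod_{i\in S}X_i^{\alpha_i}\Big|\le\epsilon\qquad\text{for all such }S\text{ and all }\alpha\in\{0,\dots,\ell\}^S.$$
The number of arithmetic operations is polynomial in $p$.

### 4.4 Properties of the Graphical Structure Estimator: Non-Parametric Case

**Theorem 4.** There are $C=C(\nu,\Delta,M)$ and a polynomial-time estimator with the following property. If $d\ge Cp^{2/3}\log p$ and $n\ge p^C$, then for each law in $\mathcal M(\nu,\Delta,M)$ it returns all the neighborhoods $N(i)$ exactly, with probability at least $1-1/p$.

**Theorem 5.** There are $C=C(M,\epsilon)$ and a polynomial-time estimator with the following property. If $d\ge Cp^{2/3}\log p$ and $n\ge p^C$, then for each law in $\mathrm{NPN}(M)$, with probability at least $1-1/p$,
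$$\max_i\sup_t|\widehat F_i(t)-F_i(t)|\le\epsilon\qquad\text{and}\qquad\|\widehat\Theta-\Theta\|_\infty\le\epsilon.$$

### 4.5 Discussions

**Minimum Sample Size $n$.** The exponent in Theorem 4 must depend on the class. Take $\sigma^2=p$ and $|S|=\Delta+1$. Compare independent fair bits with the law that has density $1+\frac12\prod_{i\in S}(2x_i-1)$ relative to them. Both laws are in the class with $M=2$, and their graphs differ.

Even if $X_{S^c}$ is revealed, each observation is a noisier version of $X_S+\mathcal N(0,vI)$ with $v=p/(2d)$, provided that $\|A_S\|^2\le2d$. The posterior mean of one fair sign in this channel has second moment at most $1/v$. The $\chi^2$-divergence per sample is therefore at most $v^{-\Delta-1}$, and $n\gtrsim(p/2d)^{\Delta+1}$ samples are necessary. The exponent we obtain is much larger than this.

**Minimum Projection Dimension $d$.** The exponent $2/3$ does not depend on the degree, the temperature, the order of interaction or the accuracy. It equals the optimal exponent for $\mathcal G(M)$. Theorem 2 does not cover bounded variables, and we do not know whether $2/3$ is optimal under Assumption 1.

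## 5 Conclusions

A fixed bank of about $p^{2/3}$ random sensors retains the local distributions of a bounded random vector in efficiently recoverable form, even under long-range dependence. This permits non-parametric structure learning with $d\ll p$ at any fixed temperature. For Gaussian models with bounded precision column sums, the same exponent is necessary and sufficient. The constants in Algorithm 2 are very large and we report no experiments. Finding a practical version remains open.

## Appendix A. Analysis of the Parametric Method

The standard facts F1–F4 used below are stated in Appendix D.

### A.1 Proof of Lemma 1

Each estimate in this proof fails with probability at most $p^{-10}$, and we take a union bound over the entries. Given $A_0$, put
$$H=A_0\Sigma A_0^\top+\sigma^2I,\qquad\Sigma_0=\Sigma-\Sigma A_0^\top H^{-1}A_0\Sigma.$$
Thus $\Sigma_0\preceq\Sigma$ is the covariance of $X$ given $Y_0=A_0X+W_0$.

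**Stage I: $\Sigma_0$ has small norm.** Let $U$ hold the top $\lfloor r/4\rfloor$ eigenvectors of $\Sigma$. The vector $X'=(I-UU^\top)X$ has covariance $\Sigma'$ with $\operatorname{tr}\Sigma'\le p$ and $\|\Sigma'\|\le4p/r$. By F1,
$$\|(A_0U)^+\|\le4/\sqrt r,\qquad\|A_0\Sigma'^{1/2}\|\le5\sqrt p.$$
The predictor $U(A_0U)^+Y_0$ of $X$ has error $X'-U(A_0U)^+(A_0X'+W_0)$. The covariance of this error dominates $\Sigma_0$, so $\|\Sigma_0\|\lesssim p/r$.

**Stage II: $\Sigma_0$ nearly inverts $\Theta$.** We have $\Sigma\succeq I/M$. By F1, $A_0A_0^\top\succeq(p/16)I$ and $\|A_0e_j\|^2\le2r$. Cauchy–Schwarz gives
$$|(I-\Sigma_0\Theta)_{ij}|=|e_i^\top\Sigma A_0^\top H^{-1}A_0e_j|\le\Sigma_{ii}^{1/2}\,(e_j^\top A_0^\top H^{-1}A_0e_j)^{1/2}\lesssim\sqrt{Mr/p}.$$

**Stage III: $\widehat\Sigma$ is close to $\Sigma_0$.** Put $\tau=(p/d)\sqrt{(\log p)/r}$ and $G_l=A_l^\top A_l/m$. Conditioning on column $i$ of $A_1$, write $G_1e_i=(1+\delta)e_i+h$. Here $|\delta|\lesssim\sqrt{(\log p)/d}\le\tau$, and $h$ is centered Gaussian with covariance at most $2I/m$. Write $G_2e_j=(1+\delta')e_j+h'$ in the same way.

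By F1, $h^\top\Sigma_0h\lesssim(p+\|\Sigma_0\|\log p)/d\lesssim p/d$. Hence
$$\|\Sigma_0h\|^2\lesssim\frac{p^2}{rd},\qquad\|\Sigma_0e_i\|^2\lesssim\frac pr.$$
Since $h$ and $h'$ are independent, each of $|h^\top\Sigma_0h'|$, $|e_i^\top\Sigma_0h'|$ and $|h^\top\Sigma_0e_j|$ is $O(\tau)$. Therefore $\|G_1\Sigma_0G_2-\Sigma_0\|_\infty\lesssim\tau$.

Write $P_0=OO^\top$, where $O$ has $n-r$ orthonormal columns. Given $(A,\mathbf Y_0)$, the rows of the conditional mean of $\mathbf X$ lie in the row space of $\mathbf Y_0$. So the columns of $\mathbf XO$ are i.i.d. $\mathcal N(0,\Sigma_0)$. It follows that $\widehat\Sigma_{ij}$ averages $n-r$ i.i.d. products of two centered Gaussians. Each factor has variance $O(p/d)$, and each product has mean $(G_1\Sigma_0G_2)_{ij}$. Bernstein's inequality bounds the deviation by $C(p/d)\sqrt{(\log p)/n}\lesssim\tau$.

Thus $\|\widehat\Sigma-\Sigma_0\|_\infty\lesssim\tau$. Multiplying by $\Theta$ on either side costs at most a factor $M$, and Stage II completes the proof. ∎

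### A.2 Proof of Theorem 1

For small $c_0$ and large $C(M,\epsilon)$, Lemma 1 applies and its bound is at most $\lambda$. We follow the argument of [6]. The vector $\Theta e_j$ is feasible, so $\|\widehat\theta_j\|_1\le M$. Hence
$$\|\widehat\theta_j-\Theta e_j\|_\infty=\|(I-\Theta\widehat\Sigma)\widehat\theta_j+\Theta(\widehat\Sigma\widehat\theta_j-e_j)\|_\infty\le2M\lambda=\epsilon. \tag{4}$$
∎

### A.3 Proof of Theorem 2

Noise can be simulated, so take $\sigma=0$. The priors below do not depend on $A$, so we may fix $A$. Denote its columns by $a_i$.

**Case I: $d^2n\le cp^2\log p$.** We may assume that the rows of $A$ are orthonormal, so that $\sum_i\|a_i\|^2\le d$. Choose a pair $\{i,j\}$ uniformly and put $\Sigma=I+\frac12(e_ie_j^\top+e_je_i^\top)$. These models lie in $\mathcal G(2)$, and their precision matrices are $2/3$ apart in $\|\cdot\|_\infty$.

Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$, the Kullback–Leibler divergence of one observation from $\mathcal N(0,I)$ is at most $\frac12\|a_i\|^2\|a_j\|^2$. Its average over pairs is at most $d^2/p^2$. Fano's inequality proves the claim.

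**Case II: $d\le cp^{2/3}$.** Put $l=\lfloor(p/2)^{1/3}\rfloor$ and $q=l^2$.

*The prior.* Choose uniformly $q+1$ disjoint blocks of $l$ coordinates. Let $v_0,\dots,v_q$ be supported on these blocks, with independent uniform signs as entries. Put $V=(v_1,\dots,v_q)$. Choose distinct $i,j$ uniformly in block $0$. Let $Z$ be a symmetric $q\times q$ matrix with density proportional to $e^{-\|Z\|_F^2/4}$. For a fair bit $\beta$, set
$$\Sigma^\beta=\tfrac13\Big[I+V\Lambda V^\top+\tfrac\beta2(e_ie_j^\top+e_je_i^\top)\Big],\qquad\Lambda=I+\frac Z{6l}.$$

By F1, the spectrum of $\Lambda$ lies in $[1/2,3/2]$ with probability $1-o(1)$. In that case the diagonal of $\Sigma^\beta$ is at most $1$. On the union of blocks $1,\dots,q$, the precision matrix is
$$3\big[I-l^{-1}VV^\top+l^{-1}V(I+l\Lambda)^{-1}V^\top\big].$$
Its absolute column sums are at most $3(2+2\sqrt q/l)=12$. The other column sums are at most $6$. Thus $\Sigma^\beta\in\mathcal G(12)$, and $\Theta_{ij}=-2\beta$.

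*The other blocks can imitate $a_i$ and $a_j$.* Define $|w|_V=\min\{\|\alpha\|:AV\alpha=w\}$, with value $\infty$ if no such $\alpha$ exists. The vectors $w_j=Av_j$ are exchangeable, and their leverage scores sum to at most $d$. So the score
$$\kappa=w_0^\top\Big(\sum_{j=0}^qw_jw_j^\top\Big)^+w_0$$
has mean at most $d/q$. Also $|w_0|_V^2=\kappa/(1-\kappa)$. Put $t=140$ and take $c$ small enough that $td/q\le1/2$. Markov's inequality gives
$$\mathbb P\big(|w_0|_V^2>2td/q\big)\le1/t.$$

Let $s$ be the sum of $|a_h|_V^2$ over $h$ in block $0$. Condition on everything except the signs of $v_0$. If $s<\infty$, then $\mathbb E|w_0|_V^2=s$ and $\mathbb E|w_0|_V^4\le3s^2$. By Paley–Zygmund, $|w_0|_V^2\ge s/2$ with probability at least $1/12$. If $s=\infty$, flipping one sign shows that $|w_0|_V=\infty$ with probability at least $1/2$. Hence $\mathbb P(s>4td/q)\le12/t$.

Now apply Markov's inequality to the choice of $i$ and $j$. With probability at least $1-14/t=0.9$, there are $\alpha_i,\alpha_j$ with
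$$AV\alpha_i=a_i,\qquad AV\alpha_j=a_j,\qquad\|\alpha_i\|^2\vee\|\alpha_j\|^2\le\frac{4t^2d}{ql}.$$

*Indistinguishability.* On this event, changing $\beta$ from $0$ to $1$ has the same effect on $A\Sigma^\beta A^\top$ as adding $Z'=3l(\alpha_i\alpha_j^\top+\alpha_j\alpha_i^\top)$ to $Z$. This Gaussian shift has divergence $\|Z'\|_F^2/4$. Its total variation distance is therefore at most $\|Z'\|_F/2\le12t^2d/q$, which is below $0.1$ for small $c$.

So any test of $\beta$ based on $(V,i,j,A\Sigma^\beta A^\top)$ errs with probability at least $0.4$. Whenever $\Sigma^\beta\in\mathcal G(12)$, these data suffice to simulate any number of samples. An estimate of $\Theta_{ij}$ within $1/3$ would determine $\beta$. Every estimator thus fails with probability at least $0.4-o(1)$ for some member of $\mathcal G(12)$. ∎

## Appendix B. Analysis of the Moment Estimation

### B.1 Notations

Fix $S$. The constant $C_0$ depends only on $(k,\ell)$, while $C$ may also depend on $J$ and on the parameter $\delta$ chosen below. "With high probability" means outside an event of probability $O(p^{-k-2})$. Since $d\le p$, the hypothesis of Theorem 3 allows us to assume that $p$ is large.

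For a functional $\phi$ on $\mathcal P$ and a point $v\in[0,1]^S$, define the translate $\phi_v(P)=\phi(P(v+\cdot))$. Let $m_\alpha^\circ$ be the output of Algorithm 2 when every $u^t$ is replaced by $x$ and the controls are unchanged. We call this the *clean run*.

### B.2 Proof of Theorem 3

Let $\delta\in(0,1)$ be small in terms of $(k,\ell,\epsilon)$. Take $J$ from Lemma 5 with $w=\omega(\delta)/2$.

**Step I: the clean run has bounded energy.** Write $B=B(x)$. The clean run is gradient descent for $\frac12\langle Bf,\Gamma Bf\rangle$ on the affine space $\{f:f_\emptyset=\mathbf 1\}$. By Lemma 3, the gradient is $1/\gamma$-Lipschitz.

The array $y^*=E_xf^0$ lies in this affine space, and it satisfies $By^*=y^*$ and $\|y^*-f^0\|^2\le2^L$. The functional $\bar y^*(s)$ is evaluation at $X_S^{(s)}$. Applying $h(t)^2\le2\int_0^1(h^2+h'^2)$ in each variable gives $|\bar y^*(s)|_*^2\le2^k$. By F4, the final array $y=Bf^N$ satisfies
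$$\frac1n\sum_s|\bar y(s)|_*^2\le2^k+\frac{2^L}{\gamma N}\le2^k+1. \tag{5}$$
This bound does not depend on $J$.

By Lemma 3, $y=E_xc$ for some $c\in\mathcal C$ with $c_\emptyset=\mathbf 1$. Moreover $\|c\|=\|E_{-x}Bf^N\|\le2^Lb\,2^N\le C$. Averaging (2) over the sets of type $\alpha$ gives
$$\bar y_\alpha(s)=\sum_{\beta\le\alpha}\binom\alpha\beta\big(X_S^{(s)}\big)^{\alpha-\beta}\bar c_\beta(s). \tag{6}$$
In other words, $\bar y(s)$ is the translate of $\bar c(s)$ by $X_S^{(s)}$.

**Step II: the clean run is accurate.** Let $\mu_s$ be the conditional law of $X_S^{(s)}$ given $X_{S^c}^{(s)}$. Call $s$ *regular* if $\mu_s$ gives mass at least $w$ to each of the $2k$ slabs $\{v_i\le\delta\}$ and $\{v_i\ge1-\delta\}$.

Consider the exceptional event of Assumption 1 for a coordinate $i\in S$. By Markov's inequality, its conditional probability given $X_{S^c}$ exceeds $1/2$ with probability at most $2\delta$. So each sample is irregular with probability at most $2k\delta$, independently of the others.

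Let $D=\dim\mathcal C\le(r+1)^L\le p^L$, and fix an orthonormal basis of $\mathcal C$. Let the $2^L\times D$ matrix $\Psi_s$ evaluate this basis at sample $s$. Then $\sum_s\|\Psi_s\|_F^2=nD$. Call $s$ *good* if it is regular and $\|\Psi_s\|_F^2\le D/\delta$. With high probability, at most $(2k+2)\delta n$ samples are not good.

Now condition on $(\mathbf X_{S^c},A,\mathbf W)$. The controls do not involve $\mathbf X_S$, so $\mathcal C$ and the set of good samples are fixed. The vectors $X_S^{(s)}$ remain independent, with laws $\mu_s$.

Write $|\bar c(s)_v|_*^2=c(s)^\top\Lambda(v)c(s)$. The matrix $\Lambda(v)$ depends only on $k,J,v$ and has norm at most $C$. The matrix
$$Z=\frac1n\sum_{s\text{ good}}\Psi_s^\top\Big[\Lambda(X_S^{(s)})-\int\Lambda\,d\mu_s\Big]\Psi_s$$
is a sum of independent centered terms, and so
$$\mathbb E\|Z\|_F^2\le\frac C{n^2}\sum_{s\text{ good}}\|\Psi_s\|_F^4\le\frac{CD^2}{\delta n}\le Cp^{-k-3}.$$
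The bound on $\|c\|$ is deterministic. Therefore $\|Z\|\,\|c\|^2\le1$ with high probability, even though $c$ depends on $\mathbf X_S$. Together with (5) and (6), this gives
$$\frac1n\sum_{s\text{ good}}\int|\bar c(s)_v|_*^2\,\mu_s(dv)\le2^k+2.$$
By Lemma 5,
$$\frac1n\sum_{s\text{ good}}\bar c_\beta(s)^2\le C_0\delta\qquad\text{for }0\ne\beta\in\{0,\dots,\ell\}^S.$$

On good samples, insert this bound in (6), using $\bar c_0=\mathbf 1$. On the remaining samples, use $|\bar y_\alpha(s)|\le C_0|\bar y(s)|_*$, (5) and Cauchy–Schwarz. We obtain
$$\frac1n\sum_s\big|\bar y_\alpha(s)-(X_S^{(s)})^\alpha\big|\le C_0\sqrt\delta.$$
Fix $\delta$ so that the right side is at most $\epsilon/4$. This choice is not circular, because $C_0$ does not depend on $J$. Hoeffding's inequality then gives $|m_\alpha^\circ-\mathbb EX_S^\alpha|\le\epsilon/2$ with high probability.

**Step III: the interference is negligible.** Condition now on $\mathbf X$ and $A_S$. Then
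$$u_a^t=x_a+\theta_a^tg_a^t,$$
where all the $g_a^t$ and all the controls are i.i.d. $\mathcal N(0,K)$. The scalars $\theta_a^t$ depend only on $A_S$. By F1, they satisfy $(\theta_a^t)^2\le4p/m\le Cp/d$ with high probability.

Fix controls that satisfy Lemma 2. In $\widehat m_\alpha$, expand every factor as
$$B(u^t)=\sum_G\Big(\prod_{a\in G}\theta_a^t\Big)B^G(g^t).$$
The terms in which every $G$ is empty sum to $m_\alpha^\circ$. There are at most $C$ other terms. Each has the form
$$\Xi=\langle v,F_1\cdots F_qf^0\rangle,\qquad\|v\|\le1.$$
Here each $F_i$ is either a fixed operator of norm at most $C$, or one summand of the expansion above, possibly transposed. No index $t$ occurs twice, so the $F_i$ are independent. Consequently
$$\mathbb E\,\Xi^2=\Big\langle v\otimes v,\ \prod_i\mathbb E(F_i\otimes F_i)\,(f^0\otimes f^0)\Big\rangle\le\prod_i\|\mathbb E(F_i\otimes F_i)\|.$$
Writing $F\otimes F=(F\otimes I)(I\otimes F)$ and applying Cauchy–Schwarz gives
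$$\|\mathbb E(F\otimes F)\|\le\|\mathbb EFF^\top\|^{1/2}\,\|\mathbb EF^\top F\|^{1/2}.$$

Let $j\ge1$ be the total size of the sets $G$ occurring in $\Xi$. Lemma 2 yields $\mathbb E\,\Xi^2\le C(\rho p/d)^j$. Since $\Xi$ is a Gaussian polynomial of degree $j$, F3 shows that with high probability
$$|\Xi|\le C\Big(\frac{\rho\,p\log p}d\Big)^{j/2}=C\Big(\frac{p^{2/3}\log p}d\Big)^{3j/4}.$$
For a large enough constant in the hypothesis on $d$, these terms sum to at most $\epsilon/2$.

A union bound over $S$ and $\alpha$ proves the error bound. The algorithm performs a bounded number of linear-algebra operations for each $S$, all in polynomial dimension. ∎

### B.3 Supporting Lemmas

**Lemma 3.** The operator $B(u)$ has the following properties.

1. $B(u)f$ is the unique $y\in E_u\mathcal C$ with $\Pi y=\Pi f$. Also $\|B(x)\|\le b$.
2. $B(u)$ is affine in each $u_a$. The operator $R_aB(u)$ depends neither on $u_a$ nor on the controls of label $a$.
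3. If $u'$ is obtained from $u$ by adding $v$ to $u_a$, then
$$B(u')-B(u)=(I-B(u))\,D_vR_a\,B(u). \tag{7}$$
This difference vanishes when $v$ is a control of label $a$.

*Proof.* The operator $\Pi(I-E_u)$ strictly enlarges the index set $T$, so its $(L+1)$st power is zero. Thus $\Pi E_u$ is invertible on $\mathcal C$, and the sum in (3) is its inverse. This proves the characterization in part 1. The norm bound follows from $\|E_x\|\vee\|I-E_x\|\le2^L$.

Expand (3) into products of $\Pi$ and the operators $D_{u_a}R_a$. None of these removes a label from $T$, so any product that contains $R_a$ twice vanishes. Hence $B(u)$ is affine in $u_a$, and $R_aB(u)R_a=0$. Component $T$ of $B(u)f$ involves only the vectors $u_{a'}$ and the controls with labels $a'\in T$. Since $R_a$ reads only components with $a\notin T$, part 2 follows.

For part 3, put $B=B(u)$ and $F=D_vR_a$. Since $FBF=0$,
$$B':=B+(I-B)FB=(I+F)B(I-FB).$$
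The first expression shows that $\Pi B'=\Pi$. The second shows that the range of $B'$ lies in $(I+F)E_u\mathcal C=E_{u'}\mathcal C$. So $B'=B(u')$ by part 1. If $v$ is a control of label $a$, then $F\mathcal C\subseteq\mathcal C$. Hence $E_{u'}\mathcal C=E_u(I+F)\mathcal C=E_u\mathcal C$, and $B(u')=B(u)$. ∎

The next lemma converts exact vanishing on the controls into a bound for a fresh Gaussian vector.

**Lemma 4.** Let $\mathcal W=\mathbb R^n\otimes\mathbb R^{n'}$, with $D_z$ acting on the first factor. Let $P$ be a fixed linear map from $\mathcal W$ to a Euclidean space. Let $g,z_1,\dots,z_r$ be i.i.d. $\mathcal N(0,K)$, where $\max_sK_{ss}\le1$. With probability at least $1-\eta$, every $w\in\mathcal W$ with $PD_{z_j}w=0$ for all $j\le r$ satisfies
$$\mathbb E_g\|PD_gw\|^2\le\frac{6\log(nn'/\eta)}r\,\|P\|^2\|w\|^2.$$

*Proof.* Normalize $\|P\|=1$. Write $g=\sum_l\zeta_lv_l$ with independent standard normal $\zeta_l$, and put $F_l=PD_{v_l}$. Since $\sum_lD_{v_l}^2\preceq I$, both $\sum_lF_lF_l^\top$ and $\bar H:=\sum_lF_l^\top F_l$ are at most $I$.

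Let $H=(PD_g)^\top PD_g$, so that $\mathbb EH=\bar H$. Wick's formula gives
$$\mathbb E\|Hw\|^2=\|\bar Hw\|^2+\sum_{l,l'}\|F_{l'}^\top F_lw\|^2+\sum_{l,l'}\langle F_{l'}^\top F_lw,F_l^\top F_{l'}w\rangle.$$
Each of the first two terms is at most $\langle w,\bar Hw\rangle$. The third is at most the second, by Cauchy–Schwarz. Thus $\mathbb EH^2\preceq3\bar H$.

Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,
$$\log\mathbb Ee^{-H/3}\preceq\mathbb Ee^{-H/3}-I\preceq-\bar H/6.$$
Let $H_j$ be the copy of $H$ built from $z_j$. Applying F2 $r$ times gives
$$\mathbb E\operatorname{tr}\exp\Big(\frac r6\bar H-\frac13\sum_jH_j\Big)\le nn'.$$
By Markov's inequality, with probability at least $1-\eta$ the matrix in the exponent is at most $\log(nn'/\eta)I$. Evaluating this inequality at $w$ proves the lemma. ∎

**Proof of Lemma 2.** We use induction on $|G|$. The case $G=\emptyset$ is the bound $\|B(x)\|\le b$.

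For nonempty $G$, fix $a\in G$ and put $G_0=G\setminus\{a\}$. Define $\widetilde B^\emptyset=I-B^\emptyset$, and $\widetilde B^H=-B^H$ for $H\ne\emptyset$. Apply (7) with $v=g_a$, and compare the parts that are multilinear in $(g_{a'})_{a'\in G}$. This gives
$$B^G=\sum_{H\subseteq G_0}\widetilde B^H\,D_{g_a}\,R_aB^{G_0\setminus H}. \tag{8}$$
In each summand, the three factors involve disjoint sets of Gaussian vectors. Since $\mathbb ED_{g_a}^2\preceq I$, the first bound of the lemma follows by induction.

For the second bound, let $\mathcal W_H$ be the space of $\mathcal V$-valued multilinear functions of $(g_{a'})_{a'\in H}$, with the norm $(\mathbb E_g\|\cdot\|^2)^{1/2}$ and with null functions factored out. The direct sum $\mathcal W=\bigoplus_{H\subseteq G_0}\mathcal W_H$ has the form required by Lemma 4, and $\log\dim\mathcal W\le C\log p$. Define $P:\mathcal W\to\mathcal W_{G_0}$ by
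$$Pw=\sum_{H\subseteq G_0}\rho^{-|G_0\setminus H|}\,\big(R_aB^{G_0\setminus H}\big)^\top w_H.$$

By part 2 of Lemma 3, $P$ does not depend on the controls of label $a$. We condition on the other controls and apply Lemma 4 with $\eta=2^{-L}p^{-k-2}$. There is one application for each $G$, so all of them succeed with probability at least $1-p^{-k-2}$. We work on this event.

The function $w_H$ is independent of $B^{G_0\setminus H}$. The induction hypothesis therefore gives $\|P\|\le C$.

Given a unit vector $v\in\mathcal V$, put
$$w_H=\rho^{|G_0\setminus H|}\,\widetilde B^{H\top}v.$$
The induction hypothesis gives $\|w\|^2\le C\rho^{2|G_0|}$. By (8), $B^{G\top}v=PD_{g_a}w$.

If $g_a$ is replaced by a control $z_{a,j}$, the difference in (7) vanishes for all values of the other vectors. Each of its multilinear parts then vanishes, so $PD_{z_{a,j}}w=0$ for every $j$. The vector $w$ depends on these controls, which is allowed because Lemma 4 holds for all $w$ at once. Since $r\ge d/C$, we conclude that
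$$\mathbb E_g\|B^{G\top}v\|^2\le C\,\frac{\log p}r\,\rho^{2|G_0|}\le C\rho^{2|G|}.$$
This holds for every unit vector $v$, which is the second bound. ∎

The last lemma shows how the endpoints identify the signal.

**Lemma 5.** Given $k,\ell$ and $\delta,w\in(0,1)$, there is $J\ge\ell$ with the following property. Let $\mu$ be a probability measure on $[0,1]^S$ that gives mass at least $w$ to every slab $\{v_i\le\delta\}$ and $\{v_i\ge1-\delta\}$. Then every linear functional $\phi$ on $\mathcal P$ satisfies
$$\phi(\xi^\beta)^2\le C_0\,\delta\int|\phi_v|_*^2\,\mu(dv)\qquad\text{for }0\ne\beta\in\{0,\dots,\ell\}^S,$$
where $C_0$ depends only on $k$ and $\ell$.

*Proof.* Put $\eta=\sqrt{\delta w}$. Polynomials are dense in the Sobolev space $H^1[-1,1]$. Choose a polynomial $h$ within distance $\eta$ of $t\mapsto(t-\delta)_+$ in that space, and set $J=\ell+\deg h$.

Let $I_\phi^2=\int|\phi_v|_*^2\,d\mu$, and choose $i$ with $\beta_i\ge1$. By averaging, there are points $v^0,v^+,v^-\in[0,1]^S$ with
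$$v_i^+\ge1-\delta,\qquad v_i^-\le\delta,\qquad|\phi_{v^0}|_*\le I_\phi,\qquad|\phi_{v^\pm}|_*\le I_\phi/\sqrt w.$$
For every $P\in\mathcal P$ and $v\in[0,1]^S$, the definition of the dual norm gives
$$|\phi(P)|\le|\phi_v|_*\,\|P\|_{[0,1]^S-v}. \tag{9}$$

Decompose $\xi^\beta=P^+-P^-+P^0$, where
$$P^\pm=\xi^{\beta-e_i}\,h(\pm\xi_i),\qquad P^0=\xi^{\beta-e_i}\big[\xi_i-h(\xi_i)+h(-\xi_i)\big].$$
On $[0,1]^S-v^+$ we have $\xi_i\le\delta$, so $(\xi_i-\delta)_+$ vanishes there. Hence $P^+$ has norm at most $C_0\eta$ on this box. The same bound holds for $P^-$ on $[0,1]^S-v^-$.

The bracket in $P^0$ is within $2\eta$ in $H^1[-1,1]$ of the function that clips $\xi_i$ to $[-\delta,\delta]$. That function has norm at most $2\sqrt\delta$. So $\|P^0\|_{[-1,1]^S}\le C_0\sqrt\delta$.

Apply (9) to $P^+,P^-,P^0$ at $v^+,v^-,v^0$ respectively. This gives
$$|\phi(\xi^\beta)|\le C_0\big(\eta/\sqrt w+\sqrt\delta\big)I_\phi\le C_0\sqrt\delta\,I_\phi.$$
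∎

## Appendix C. Analysis of the Graphical Structure Estimators

By the Weierstrass theorem, Theorem 3 has the following consequence. For any fixed finite family of continuous functions $\psi$ of boundedly many variables, we can estimate $\mathbb E\psi(X_S)$ to any fixed accuracy, simultaneously for all ordered tuples $S$.

### C.1 Proof of Theorem 4

Assumption 1 holds with $\omega(\delta)=(\nu[0,\delta]\wedge\nu[1-\delta,1])/M$. As in [5], we search over all candidate neighborhoods.

Fix $i$. For a set $U\not\ni i$ with $|U|\le\Delta$, and an $M$-Lipschitz function $q:[0,1]^{1+|U|}\to[0,M]$, define
$$\mathcal R(U,q)=\mathbb E\Big[\int q(y,X_U)^2\,\nu(dy)-2q(X_i,X_U)\Big].$$
The function $q_i$ extends to a function of this kind. Conditioning on $X_{\setminus i}$ gives
$$\mathcal R(U,q)-\mathcal R(N(i),q_i)=\mathbb E\int\big(q(y,X_U)-q_i(y,X_{N(i)})\big)^2\nu(dy). \tag{10}$$

Suppose that $U$ misses some $j\in N(i)$. There are two points with coordinates in $\mathcal X$ that differ only in $x_j$ and at which $q_i$ differs by at least $1/M$. Since $q$ does not depend on $x_j$, we have $|q-q_i|\ge1/(2M)$ at one of them. Hence $|q-q_i|\ge1/(4M)$ within distance $1/(8M^2)$ of that point.

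By compactness, intervals of this radius centered in $\mathcal X$ have $\nu$-measure bounded below. By the chain rule, the law of $X_{U\cup N(i)}$ dominates $M^{-2\Delta}$ times the product of copies of $\nu$. So (10) is at least a constant $c=c(\nu,\Delta,M)>0$.

Choose $\eta>0$ with $2\eta+\eta^2<c/(2\Delta)$. Restrict $q$ to a finite $\eta$-net in the uniform norm, and compute estimates $\widehat{\mathcal R}$ of all the scores to accuracy $\eta$. Output the set $U$ from a pair that minimizes
$$\widehat{\mathcal R}(U,q)+\frac{c|U|}{2\Delta}.$$
After subtracting $\mathcal R(N(i),q_i)$, the objective satisfies the following bounds.

- For $U=N(i)$ and the best $q$ in the net, it is at most $\eta^2+\eta+c|N(i)|/(2\Delta)$.
- If $U$ misses a neighbor, it is at least $c-\eta$.
- If $U$ strictly contains $N(i)$, it is at least $-\eta+c(|N(i)|+1)/(2\Delta)$.

The first value is strictly smaller than the other two, so the output is $N(i)$. ∎

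### C.2 Proof of Theorem 5

Given $Z_{\setminus i}$, the variable $Z_i$ is Gaussian with variance $1/\Theta_{ii}\in[1/M,1]$. Its conditional mean has absolute value at most $\delta^{-1/2}$ with probability at least $1-\delta$. Also $Z_i\le\Phi^{-1}(\delta/M)$ implies $X_i\le\delta$, and the symmetric statement holds at the other endpoint. Thus Assumption 1 holds with $\omega$ depending only on $M$.

The univariate and bivariate CDFs $F_i$ and $F_{ij}$ are $M$-Lipschitz in each argument. Replacing indicators by continuous ramps on a finite grid, we estimate all of them uniformly to any fixed accuracy $\eta$.

Choose $t_i$ with $|\widehat F_i(t_i)-1/2|\le\eta$. Then $|F_i(t_i)-1/2|\le2\eta$, so $\widehat F_{ij}(t_i,t_j)$ is within $5\eta$ of $\mathbb P(Z_i\le0,Z_j\le0)$. Sheppard's formula states that
$$\Sigma_{ij}=-\cos\big(2\pi\,\mathbb P(Z_i\le0,Z_j\le0)\big).$$
It yields an estimate with $\|\widehat\Sigma-\Sigma\|_\infty\le10\pi\eta$. Apply Stage II of Algorithm 1 with $\lambda=10\pi\eta M$. By the argument for (4), the error is at most $20\pi\eta M^2$. Taking $\eta=\epsilon/(20\pi M^2)$ proves both claims. ∎

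## Appendix D. Useful Facts about Probability Inequalities and Random Matrices

**F1** (Gaussian matrices; see [19, Chapter 6]). Let $G$ be an $r\times q$ standard Gaussian matrix and $\Lambda\succeq0$. Each of the bounds
$$s_{\min}(G)\ge\sqrt r-\sqrt q-t\quad(q\le r),\qquad\|G\Lambda^{1/2}\|\le\sqrt{\operatorname{tr}\Lambda}+\|\Lambda\|^{1/2}(\sqrt r+t)$$
fails with probability at most $e^{-t^2/2}$. A symmetric $q\times q$ matrix $Z$ with density proportional to $e^{-\|Z\|_F^2/4}$ satisfies $\mathbb P(\|Z\|>3\sqrt q)\le2e^{-q/4}$.

**F2** (Lieb's theorem; [16, Corollary 3.3]). For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$,
$$\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^{H+\log\mathbb Ee^Z}.$$

**F3** (Nelson's hypercontractivity). A polynomial $\Xi$ of degree $j$ in jointly Gaussian variables satisfies $\|\Xi\|_{L^q}\le(q-1)^{j/2}\|\Xi\|_{L^2}$ for $q\ge2$. Hence $|\Xi|\le e\,q^{j/2}\|\Xi\|_{L^2}$ with probability at least $1-e^{-q}$.

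**F4** (Gradient descent). Let $h$ be convex on a Euclidean affine space, with $1/\gamma$-Lipschitz gradient. After $N$ gradient steps of size $\gamma$ from $f^0$, every point $f$ of the space satisfies
$$h(f^N)\le h(f)+\frac{\|f^0-f\|^2}{2\gamma N}.$$
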